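# The Exact Exponent of Depth Efficiency in Tensorial Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For almost every choice of weights, a deep Tensorial Mixture Model on $N$ inputs cannot be reproduced exactly by a small network with one pooling layer. We ask what it costs to approximate such a model with $\Delta$ pooling layers. For shared, identically distributed layers, we show that the smallest approximating network, over all pooling geometries and real weights, almost surely has size
$$\exp\Big(N^{1/(1+b+\cdots+b^{\Delta-1})+o(1)}\Big),\qquad b=\max\{1,\ \log_2(1/(2\lambda^4))\},$$
where $\log\lambda$ is a Lyapunov exponent of the weights. The lower bound holds at total variation distance tending to one, and also applies to non-negative sum-product networks of arbitrary structure. A lower bound of the same form holds for unshared weights and arbitrary bounded widths. For shared weights uniform on the simplex, polynomial size first becomes possible at depth $(1+o(1))\log_b\log N$.

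## 1 Introduction

A recurring question about deep generative models is how much of their depth is needed. Tensorial Mixture Models (TMMs), introduced by Sharir, Tamari, Cohen and Shashua [1], allow a precise formulation. A deep TMM on $N$ inputs has $\log_2N$ layers, $M$ mixing components, and $r_0$ channels in its first layer. Theorem 1 of [1] states that for almost every choice of simplex-constrained weights, shared or not, its prior tensor has CP-rank at least $\min\{r_0,M\}^{N/2}$.

This number is exact when $r_0\le M$, since conditioning on the first hidden layer gives a decomposition with $r_0^{N/2}$ terms. Three questions nevertheless remain:

1. How large is the error of a small shallow model? The argument of [1] shows only that it is positive.
2. What happens when the competitor has two, three, or a growing number of layers, arranged as it pleases?
3. At what depth does the advantage of the deep model end?

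We prove a lower bound for every depth, with nearly maximal error, for both shared and unshared weights. For shared, identically distributed layers we match its exponent by a construction. The results are stated in sec. 3 and proved in the appendices.

## 2 Tensorial Mixture Models and Bounded-Depth Circuits

### 2.1 Deep Models with Random Weights

We use the latent tree description of the deep TMM. Let $N=2^L$, and take a complete binary tree with leaves $[N]$. A node at height $h$ has a hidden state in $[q_h]$, where $q_0=M$, and $q_h=r_{h-1}$ in the notation of [1]. We assume $2\le q_h\le q$ for a constant $q$.

The root state has an arbitrary distribution. Every other node $v$ draws its state from the row of a stochastic matrix $W_v$ indexed by its parent's state. A leaf $i$ in state $d$ emits $x_i$ with density $f_d$. We write $P_N$ for the density of $(x_1,\dots,x_N)$.

The components $f_1,\dots,f_M$ are fixed densities on a Euclidean space or a finite set, and are not all equal. If $f_d$ is the point mass at $d\in[M]$, then $P_N$ is the prior tensor itself.

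The weights are *shared* if $W_v=W_h$ for all nodes of height $h$. Apart from this identification, all rows are drawn independently, each with density at most $\kappa$ relative to the uniform distribution on its simplex. The measure used in [1] is the case $\kappa=1$. We draw the weights once for the infinite tree, and $P_N$ uses the subtree over the first $N$ leaves.

We call the weights *homogeneous* if they are shared, $q_h=r$ for $h\ge1$, and $W_1,W_2,\dots$ are identically distributed with positive density. Let $\tau(A)$ be the largest total variation distance between two rows of $A$. With logarithms to base 2, define for homogeneous weights
$$\log\lambda=\lim_{p\to\infty}\tfrac1p\,\mathbb E\log\tau(W_p\cdots W_1),\qquad a=\max\{0,-\log(2\lambda^2)\},\qquad b=1+2a .$$

### 2.2 The Competing Circuits

A *circuit* is a directed acyclic graph of input nodes, weighted sum nodes and product nodes. An input node computes any integrable function of one $x_i$. The *scope* of a node is the set of indices below it. The children of a sum have equal scopes, a product has at least two children with disjoint scopes, and the output has scope $[N]$. The *size* is the number of nodes, and the *depth* is the largest number of product nodes on a path.

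We consider two classes.

- A circuit is *monotone* if its weights and input functions are non-negative. These are the complete and decomposable sum-product networks [2].
- A circuit is *structured* if product nodes with the same scope split it in the same way. Signs are unrestricted. This class contains the Convolutional Arithmetic Circuits of [3], with any non-overlapping pooling geometry.

## 3 Depth Efficiency under Approximation

Write
$$\gamma_\Delta(\beta)=\frac1{1+\beta+\cdots+\beta^{\Delta-1}} .$$

**Theorem 1.** *Let the weights be shared or unshared. There are $\beta>1$ and $C$, depending only on $q$ and $\kappa$, such that for almost every choice of weights some $c>0$ has the following property. For any $L,\Delta\ge1$, put*
$$S=c\,\Delta^{-C}N^{\gamma_\Delta(\beta)} .$$
*If $Q$ is computed by a monotone or structured circuit of depth at most $\Delta$ and size at most $e^S$, then $\|P_N-Q\|_1\ge1-e^{-S}$. If $Q$ is also a probability density, then $\frac12\|P_N-Q\|_1\ge1-e^{-S}$. For homogeneous weights one may take $C=3$ and any $\beta>b$.*

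A tensor of real CP-rank $Z$ has a structured circuit of depth one and size $O(NZ)$. The case $\Delta=1$ therefore says that tensors of rank $e^{o(N)}$ approximate the prior tensor essentially no better than the zero tensor does.

For homogeneous weights, the exponent is optimal at every fixed depth.

**Theorem 2.** *Let the weights be homogeneous, and fix $0<\epsilon<1$. Let $s_\Delta(N)$ be the least size of a structured circuit of depth at most $\Delta$ with $\|P_N-Q\|_1\le\epsilon$. Almost surely:*

*(a) For every fixed $\Delta$, we have $s_\Delta(N)=\exp\big(N^{\gamma_\Delta(b)+o(1)}\big)$.*

*(b) If $2\lambda^2<1$ and $0<\eta<1$, then $s_\Delta(N)$ is polynomial in $N$ at $\Delta=\lfloor(1+\eta)\log_b\log N\rfloor$, and superpolynomial at $\Delta=\lfloor(1-\eta)\log_b\log N\rfloor$.*

*The upper bounds hold with error $1/N$. The lower bounds also hold for monotone circuits.*

Merging consecutive layers gives an exact circuit of size $\exp(O(N^{1/\Delta}))$. For $\Delta\ge2$, theorem 2 shows that this exponent is optimal for approximation precisely when $2\lambda^2\ge1$.

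The construction behind theorem 2 uses negative weights. They can be avoided, at a constant factor in depth, when $\lambda<1/2$.

**Theorem 3.** *Let the weights be homogeneous with $\lambda<1/2$. Almost surely, $P_N$ is within $L^1$ distance $1/N$ of a structured circuit of polynomial size and depth $O(\log\log N)$, whose inputs are densities and whose sums are convex combinations.*

Under the uniform measure, $\lambda^2\le1/6$ for every $r$ (app. A). This gives the following.

**Corollary 1.** *For almost every shared TMM of constant width under the uniform measure, the depth needed to approximate it by a polynomial-size sum-product network is $\Theta(\log\log N)$.*

As an example, for $r=2$ and uniform weights we have $\lambda=e^{-3/2}$ and $b=6/\ln2-1\approx7.66$. One pooling layer then needs size $\exp(\Theta(N))$, while for two layers with real weights the optimal size is $\exp(N^{(\ln2)/6+o(1)})$.

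The exponent has a simple interpretation. Neighboring subtrees with $n$ leaves have correlation about $n^{-a}$. Joining $n'/n$ of them in a single layer costs about $(n'/n)\,n^{-2a}=n'/n^b$ in the logarithm of the size. With a budget $S$ for this logarithm, one layer can thus pass from scale $n$ to scale $Sn^b$, and $\Delta$ layers reach $S^{1+b+\cdots+b^{\Delta-1}}$.

## 4 Related Works

The closest results are theorem 1 of [1] and its unconstrained predecessor by Cohen, Sharir and Shashua [3]. The latter paper also compares the deep network with its own truncations. Generic rank bounds were subsequently proved for tensor trains [4] and for arbitrary binary trees [5]. These results concern exact ranks, and give no quantitative approximation error.

Lower bounds for bounded-depth multilinear computation were proved by Raz and Yehudayoff [6] and transferred to sum-product networks by Martens and Medabalimi [7]. Chillara, Limaye and Srinivasan [8] obtained tight formula bounds for products of $2\times2$ matrices. These depth bounds allow signs and arbitrary structure together, but concern exact computation of particular polynomials. Zhu, Ren and Liu [9] prove a total variation lower bound against sums of tree tensor networks, for a specially constructed distribution. Our target is instead a typical member of the model class.

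The condition $2\lambda^2=1$ is the Kesten–Stigum threshold [10] for a random sequence of channels. Our test statistics are the leaf counts of that theory. Lemma 6 adapts the idea of Janson and Mossel [11] that the information recursion is nearly linear once the information is small. Moitra, Mossel and Sandon [12] study inference and sampling for such tree processes by Boolean circuits. We also use the parse-tree expansion of circuits, as in [13], and Hoeffding's orthogonal decomposition [14].

## 5 Summary

Depth efficiency of TMMs survives approximation and extends to competitors of every fixed depth. For homogeneous weights and structured competitors, one Lyapunov exponent determines the trade-off between size and depth.

The results are asymptotic in $N$ at bounded width, and the constant $c$ depends on the weights. We have not determined the exact exponent for unshared weights, or for monotone competitors when $2\lambda^2<1$. Circuits that are both signed and unstructured are not covered.

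## References

[1] O. Sharir, R. Tamari, N. Cohen, A. Shashua. Tensorial mixture models. arXiv:1610.04167, 2016.

[2] H. Poon, P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

[3] N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

[4] V. Khrulkov, A. Novikov, I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018.

[5] W. Buczyńska. The Hackbusch conjecture on tensor formats, part two. arXiv:1802.00222, 2018.

[6] R. Raz, A. Yehudayoff. Lower bounds and separations for constant depth multilinear circuits. *Computational Complexity*, 2009.

[7] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

[8] S. Chillara, N. Limaye, S. Srinivasan. Small-depth multilinear formula lower bounds for iterated matrix multiplication, with applications. *STACS*, 2018.

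[9] Z. Zhu, J. Ren, Q. Liu. Full rank and the cost of ordering set-multilinear branching programs. arXiv:2612.30968, 2026.

[10] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[11] S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.

[12] A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? *COLT*, 2020.

[13] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[15] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.

## A Background on Random Stochastic Matrices

This section collects the estimates on the weights. The proofs use three classical results.

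- **Azuma–Hoeffding.** Suppose the $i$-th increment of a martingale lies, given the past, in an interval of length $c_i$, and let $\sigma^2=\sum c_i^2$. The total change $Y$ satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2\sigma^2/8}$ and $\Pr(|Y|\ge y)\le2e^{-2y^2/\sigma^2}$. Integrating the tail gives $\|Y\|_4\le\sigma$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Furstenberg–Kesten [15].** For bounded i.i.d. matrices, $\frac1p\log\|A_p\cdots A_1\|$ converges almost surely to the limit of its expectations.

Let $\operatorname{osc}g=\max g-\min g$. Then $\tau(A)=\max\{\operatorname{osc}(Ag):\operatorname{osc}g\le1\}$, so $\tau$ is the operator norm on vectors modulo constants. It is submultiplicative, and $\tau(A)\le1-\min A$, where $\min A$ is the least entry.

Put $K=2\kappa q$. For a random row $\mathbf a$, a fixed non-constant $g$, and any $y$,
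$$\Pr\big(|\langle\mathbf a,g\rangle-y|\le t\operatorname{osc}g\big)\le Kt,\qquad \mathbb E|\langle\mathbf a,g\rangle-y|^{-1/2}\le2\sqrt K\,(\operatorname{osc}g)^{-1/2}.\tag{1}$$
To see this, let $\mathbf a$ be uniform with $q'$ coordinates, and let $g_1,g_2$ be the extreme entries of $g$. Given $a_3,\dots,a_{q'}$, the inner product is uniform on an interval of length $(a_1+a_2)\operatorname{osc}g$, and $\mathbb E(a_1+a_2)^{-1}=q'-1$. The density bound gives the first inequality, and integration gives the second.

Applying eq. 1 to a single entry, and to one row given another, yields
$$\Pr(\min W\le t)\le q^2Kt,\qquad\mathbb E(\operatorname{osc}Wg)^{-1/2}\le2\sqrt K\,(\operatorname{osc}g)^{-1/2}.\tag{2}$$
In particular $\mathbb E\tau(W)\le\xi:=1-1/(4q^2K)$. For homogeneous weights, $\log\tau(W_p\cdots W_1)$ is integrable, the limit defining $\lambda$ exists by subadditivity, and $1/(4K)\le\lambda<1$.

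Fix an indicator function $\phi$ for which $g_0(d)=\int\phi f_d$ is non-constant. For shared weights write
$$g_{h+1}=W_hg_h,\qquad\omega_h=\operatorname{osc}g_h,\qquad\mu_h=\min W_h,\qquad\tau_{k,h}=\tau(W_{k-1}\cdots W_h),$$
with $\tau_{h,h}=1$.

**Lemma 1.** *For shared weights, almost surely $\mu_h\ge h^{-2}$ and $\omega_h\ge(16K)^{-h}$ for all large $h$. For homogeneous weights, almost surely also $\omega_h=\lambda^h2^{o(h)}$, and $\tau_{k,h}\le\lambda^{k-h}2^{o(k)}$ uniformly in $1\le h\le k$.*

*Proof.* By eq. 2 and Markov's inequality, the first two bounds fail with probabilities $O(h^{-2})$ and $O(2^{-h})$. Borel–Cantelli applies.

For the bound on $\tau_{k,h}$, cut the sequence of matrices into runs of length $p$. The values of $\log\tau$ on the runs are i.i.d. and integrable. By the strong law, their sum over any interval of runs below height $k$ is within $o(k)$ of its mean. Incomplete runs may be dropped, since $\tau\le1$. Now let $p\to\infty$.

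Finally, $\omega_h\le\tau_{h,1}=\lambda^h2^{o(h)}$ by Furstenberg–Kesten. Two rows of $W_{h-1}\cdots W_1$ differ by at least $\tau_{h,1}/r$ in some coordinate $z$. Applying eq. 1 to row $z$ of $W_0$ gives
$$\Pr\big(\omega_h\le h^{-2}\omega_0\tau_{h,1}/r\big)\le Kh^{-2},$$
and Borel–Cantelli gives the matching lower bound. ∎

For uniform weights, let $\operatorname{var}g$ be the variance of a uniformly chosen coordinate of $g\in\mathbb R^r$. The variance of $\langle\mathbf a,g\rangle$ is $(\operatorname{var}g)/(r+1)$, so
$$\mathbb E\operatorname{var}(Wg)=\frac{r-1}{r(r+1)}\operatorname{var}g .$$
Iterating on the standard basis and using Jensen's inequality gives $\lambda^2\le\frac{r-1}{r(r+1)}\le\frac16$. For $r=2$ the quantity $\tau$ is multiplicative, and $\ln\lambda=\int_0^12(1-x)\ln x\,dx=-\frac32$.

## B Proof for the Lower Bounds

In this section we reduce theorem 1 to a property of partitions, and then verify that property for shared and unshared weights. Define the affinity
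$$\operatorname{aff}(P,Q)=\int\sqrt{P\,|Q|},$$
which is subadditive in $Q$.

**Definition 1.** The weights are *$(\beta,C)$-separated* if some $c_0>0$ has the following property. Let $L,\Delta\ge1$ be integers and $n\ge1$ a real number, with
$$T:=c_0\Delta^{-C}Nn^{-\beta}\ge1 .$$
Then every partition of $[N]$ that puts at least $N/\Delta$ indices in parts of size at most $n$ has a union of parts $I$ such that $\operatorname{aff}(P_N,Q_1\otimes Q_2)\le e^{-T}$ for all densities $Q_1(x_I)$ and $Q_2(x_{I^c})$.

### B.1 From Partitions to Circuits

**Lemma 2.** *If the weights are $(\beta,C)$-separated with $\beta>1$, then the conclusion of theorem 1 holds with $S=\frac{c_0}8\Delta^{-C-1}N^{\gamma_\Delta(\beta)}$.*

*Proof.* Let the circuit have size $s\le e^S$. Since $s\ge3$, we have $S\ge1$. Define
$$n_0=1,\qquad n_1=(N/2)^{\gamma_\Delta(\beta)},\qquad n_i=n_1n_{i-1}^\beta,\qquad\ell_i=\Delta N/n_i .$$
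Then $n_\Delta=N/2$, so $\ell_i\ge2\Delta$ for $1\le i\le\Delta$. The value of $T$ at $n=n_{i-1}$ is
$$T_i=c_0\Delta^{-C}n_1N/n_i\ge4S\ell_i .$$

A node with non-singleton scope computes a linear combination of product nodes of the same scope. Starting from the output, substitute this combination for any factor whose scope has more than $n$ elements, replace each product by its children, and distribute. Call the final summands *$n$-terms*. Each is a product of functions over the parts of a partition of $[N]$.

With a fixed order of expansion, an $n$-term is determined by the sequence of product nodes chosen. Each index lies in at most $\Delta$ of their scopes, so the sequence has length at most $\Delta N/n$. No such sequence is a proper prefix of another. Hence there are at most $s^{\ell_i}$ different $n_i$-terms. Call an $n_i$-term *fine* if at least $N/\Delta$ indices lie in parts of size at most $n_{i-1}$.

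Every $1$-term arises by further expanding a fine $n_i$-term, for some $i$. Indeed, in a $1$-term each index belongs to at most $\Delta-1$ chosen scopes other than $[N]$. One of the $\Delta$ intervals $(n_{i-1},n_i]$ therefore contains none of their sizes. The same $i$ serves for at least $N/\Delta$ indices, and the corresponding $n_i$-term is fine.

If the circuit is monotone, it follows that $Q$ is pointwise at most the sum of all fine terms. Each has mass at most $\|Q\|_1$, and factors across the set $I$ supplied by definition 1. Thus
$$\operatorname{aff}(P_N,Q)\le\|Q\|_1^{1/2}\sum_{i=1}^\Delta s^{\ell_i}e^{-T_i}\le\Delta e^{-6\Delta S}\|Q\|_1^{1/2}\le\tfrac12e^{-S}\|Q\|_1^{1/2}.\tag{3}$$

If the circuit is structured, all $n_i$-terms have the same partition, so for some $i$ they are all fine. For the corresponding $I$ we can write $Q=\sum_ju_j(x_I)v_j(x_{I^c})$ with at most $s^{\ell_i}$ summands. Rewrite this sum so that the $u_j$ form an Auerbach basis of their span in $L^1$. Then $|v_j(y)|\le\|Q(\cdot,y)\|_1$, so every summand has norm at most $\|Q\|_1$. Eq. 3 follows again.

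If $\|Q\|_1\ge2$, then $\|P_N-Q\|_1\ge1$. Otherwise eq. 3 gives $\int\min\{P_N,|Q|\}\le e^{-S}$, which implies both conclusions. ∎

### B.2 Accumulating Weak Correlations

A *block* of height $k$ is the set of leaves below a node of height $k$.

**Lemma 3.** *Fix $I\subseteq[N]$, $k<L$, and numbers $\rho_B\ge0$ for the blocks $B$ of height $k$. Suppose that whenever $\rho_B>0$, the following holds for every distribution of the state of the parent of the root of $B$. There are bounded, centered, non-zero statistics $U(x_{B\cap I})$ and $V(x_{B\setminus I})$ with*
$$|\mathbb EUV|\ge\rho_B\|U\|_4\|V\|_4 .$$
*Then $\operatorname{aff}(P_N,Q_1\otimes Q_2)\le\exp(-\sum_B\rho_B^2/72)$ for all densities $Q_1(x_I)$ and $Q_2(x_{I^c})$.*

*Proof.* Let $P$ be one of these distributions on a block, with marginals $P_1,P_2$ on its two sides. Let $Q'$ be a product density across the two sides, and put $d=\|\sqrt P-\sqrt{Q'}\|_2$. Marginalization does not increase this distance, so the triangle inequality gives $\|\sqrt P-\sqrt{P_1\otimes P_2}\|_2\le3d$. By Cauchy–Schwarz,
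$$|\mathbb EUV|=\Big|\int UV\,(P-P_1\otimes P_2)\Big|\le3d\,\big\|UV(\sqrt P+\sqrt{P_1\otimes P_2})\big\|_2\le6d\,\|U\|_4\|V\|_4 .$$
Hence $\operatorname{aff}(P,Q')=1-d^2/2\le e^{-\rho_B^2/72}$.

Now order the blocks, and factor both full densities by the chain rule. Given the earlier blocks, the next block has a distribution of the assumed form under $P_N$, by the Markov property. Under $Q_1\otimes Q_2$ it has a product distribution. Integrate the blocks from last to first. ∎

### B.3 Shared Weights

**Lemma 4.** *For shared weights put*
$$\rho_h=\frac{\mu_h2^h\omega_h^2}{1+\sum_{l=0}^h2^l\omega_l^2}.$$
*If $\beta>1$ and $\inf_h2^{(\beta-1)h}\rho_h^2>0$, then the weights are $(\beta,2)$-separated.*

*Proof.* Take a partition as in definition 1, and choose $h$ with $2n\le2^h<4n$. For $c_0\le1/4$, the condition $T\ge1$ ensures $h<L$.

An index in a part of size at most $n$ is separated from at least half of its height-$h$ block. Put each part in $I$ independently with probability $1/2$, and let $t_B=|B\cap I|\,|B\setminus I|/4^h$. The average of $t_B$ over blocks has expectation at least $1/(8\Delta)$. Fix an $I$ attaining this value.

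In a block $B$, let $U$ and $V$ be the centered sums of $\phi(x_u)$ over $B\cap I$ and $B\setminus I$. Whatever the distribution of its parent, the state $Z$ of the root of $B$ takes each value with probability at least $\mu_h$. If distinct leaves $u,v\in B$ have their lowest common ancestor at height $l$, with state $Z'$, then weight sharing gives
$$\operatorname{Cov}(\phi(x_u),\phi(x_v))=\operatorname{Var}g_l(Z')\ge\operatorname{Var}g_h(Z)\ge\mu_h\omega_h^2/2 .$$
Thus $\mathbb EUV\ge t_B4^h\mu_h\omega_h^2/2$.

Reveal the states in $B$ from top to bottom, and then the observations. A state at height $l$ moves the conditional mean of $U$ within an interval of length $2^l\omega_l$. An observation moves it within an interval of length $1$. The same holds for $V$. By Azuma–Hoeffding,
$$\|U\|_4\|V\|_4\le2^h+\sum_{l=0}^h2^{h-l}4^l\omega_l^2 .$$
Lemma 3 therefore applies with $\rho_B=t_B\rho_h/2$. By convexity,
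$$\sum_B\rho_B^2\ge\frac{N2^{-h}\rho_h^2}{256\Delta^2},$$
which is at least a constant times $\Delta^{-2}Nn^{-\beta}$. ∎

### B.4 Unshared Weights

**Lemma 5.** *Unshared weights are almost surely $(\beta,\beta)$-separated, for some $\beta>1$ depending only on $q$ and $\kappa$.*

*Proof.* An *$h$-pair* is an ordered pair of leaves $(u,v)$ whose lowest common ancestor $w$ has height $h\ge1$. For $k>h$, fix the height-$k$ ancestor of $w$ in state 1, and let $\pi$ be the resulting distribution at $w$. Then $\pi_z\ge\min W_w$, and
$$\operatorname{Cov}(\phi(x_u),\phi(x_v))=\sum_z\pi_z\big(g_z-\langle\pi,g\rangle\big)\,\langle W(z,\cdot),g'\rangle .$$
Here $g$ is the conditional mean of $\phi(x_u)$ given the state of $w$. The matrix $W$ belongs to the child of $w$ toward $v$, and $g'$ is the conditional mean of $\phi(x_v)$ given the state of that child.

Choose $z$ with $|g_z-\langle\pi,g\rangle|\ge\frac12\operatorname{osc}g$. Apply eq. 1 to the row $W(z,\cdot)$, and then eq. 2 to the independent variables $\min W_w$, $\operatorname{osc}g$ and $\operatorname{osc}g'$. This gives
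$$\mathbb E|\operatorname{Cov}|^{-1/2}\le C_0(4K)^h,$$
with $C_0$ independent of $h$ and $k$.

Changing the distribution at height $k$ changes $\pi$ in total variation by at most $\tau(A)$, where $A$ is the product of the matrices on the path down to $w$. The covariance then changes by at most $3\tau(A)$, and $\mathbb E\tau(A)\le\xi^{k-h}$.

Given $h$ and $\Delta$, set $\delta=\frac12\big(32\Delta C_0(4K)^h\big)^{-2}$. Let $k>h$ be least with $3\xi^{k-h}/\delta\le1/(32\Delta)$. Then
$$2^k,\ \delta^{-1}\le C_1(\Delta2^h)^{C_2},\tag{4}$$
where $C_1$ is a constant and $C_2$ depends only on $q,\kappa$. Call an $h$-pair *good* if its covariance has absolute value at least $\delta$ for every distribution at height $k$. Two applications of Markov's inequality show that a pair is bad with probability at most $1/(16\Delta)$.

The fractions of bad pairs in different height-$k$ blocks are independent. If $\Delta^22^k\le\sqrt N$, then by Azuma–Hoeffding the overall fraction exceeds $1/(8\Delta)$ with probability at most $e^{-\sqrt N/128}$. For each $N$ there are at most $LN$ such choices of $(h,\Delta)$. So almost surely none of these events occurs for $N$ beyond some $N_0$.

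Now take a partition as in definition 1, and choose $h$ with $4n\le2^h<8n$. By eq. 4, for $\beta$ large in terms of $C_2$ and $c_0$ small, the condition $T\ge1$ implies
$$N\ge N_0,\qquad\Delta^22^k\le\sqrt N,\qquad T\le N2^{-k}\delta^2/(576\Delta).$$
The partition separates at least a $1/(2\Delta)$ fraction of the $h$-pairs. By averaging, some union of parts $I$ separates at least a $1/(4\Delta)$ fraction. Hence at least a $1/(8\Delta)$ fraction of the height-$k$ blocks contain a good pair separated by $I$. Apply lemma 3 with $\rho_B=\delta$ on these blocks and $\rho_B=0$ elsewhere. ∎

*Proof of theorem 1.* For unshared weights, combine lemmas 5 and 2. For shared weights, $\omega_l\le1$ gives $\rho_h\ge\mu_h\omega_h^2/2$. By lemma 1, lemma 4 then applies for any $\beta>1+4\log(16K)$. For homogeneous weights, lemma 1 gives $\rho_h=2^{-ah+o(h)}$, so lemma 4 applies for any $\beta>b$. Lemma 2 finishes both cases. ∎

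*Proof of the lower bounds in theorem 2.* For (a), let $\beta$ decrease to $b$. For (b), choose $\beta>b$ with $\beta^{1-\eta}\le b^{1-\eta/2}$. If $\Delta\le(1-\eta)\log_bL$, then
$$L\,\gamma_\Delta(\beta)\ge(\beta-1)L\beta^{-\Delta}\ge(\beta-1)L^{\eta/2}.$$
Thus $S$ grows faster than every power of $\log N$. ∎

## C Proof for the Upper Bounds

In this section and the next, the weights are homogeneous and $N$ is large. We replace a stretch of layers by a single layer, using a truncated orthogonal expansion. We begin with a lemma that serves both sections.

**Lemma 6.** *Let $d>0$ satisfy $2\lambda^d<1$, and let $X_h\ge0$ be functions of the weights. Assume:*

*(i) For some constant $C\ge1$ and all $1\le h<k$, with $m=2^{k-h}$ and $y=X_h/\mu_h$,*
$$my\le1/C\quad\Longrightarrow\quad X_k\le C\,(m\tau_{k,h}^d\,y+m^2y^2).$$

*(ii) $X_{h+1}\le\zeta(W_h)$, where $\zeta$ is continuous and vanishes at the matrix with all entries $1/r$.*

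*Then almost surely $X_h\le(2\lambda^d)^h2^{o(h)}$.*

*Proof.* Fix $p$, and put $m=2^p$, $h_j=2+jp$, and
$$A_j=2Cm\,\tau^d_{h_{j+1},h_j}/\mu_{h_j},\qquad B_j=\mu_{h_j}\tau^d_{h_{j+1},h_j}/(Cm).$$
By (i), $X_{h_j}\le B_j$ implies $X_{h_{j+1}}\le A_jX_{h_j}$. The pairs $(A_j,B_j)$ are i.i.d. with integrable logarithms. Also $\frac1p\mathbb E\log A_j\to\log(2\lambda^d)<0$ as $p\to\infty$. For large $p$, the strong law therefore gives
$$\delta_j:=\inf_{i\ge j}\frac{B_i}{A_j\cdots A_{i-1}}>0\quad\text{almost surely.}$$

The variable $\delta_j$ is independent of $W_{h_j-1}$, which has positive density. So the event $\zeta(W_{h_j-1})\le\delta_j$ has positive probability. These events are shifts of one another, and by ergodicity one of them almost surely occurs.

For that $j$, induction gives $X_{h_i}\le\delta_jA_j\cdots A_{i-1}\le B_i$ for all $i\ge j$. Using (i) and lemma 1 for the heights in between,
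$$\limsup_h\tfrac1h\log X_h\le\tfrac1p\,\mathbb E\log A_0 .$$
Let $p\to\infty$. ∎

### C.1 The Orthogonal Expansion

Let $P_{h,z}$ be the density of a height-$h$ block whose root is in state $z$. Define
$$\chi_h=\max_{z,z'}\int\frac{(P_{h,z}-P_{h,z'})^2}{\sum_{z''}P_{h,z''}},$$
with $0/0=0$. For $1\le h<k$ we use the following notation.

- We set $m=2^{k-h}$ and $y=\chi_h/\mu_h$, and let $\nu$ be the first row of $W_{k-1}\cdots W_h$.
- We set $\bar P=\sum_z\nu_zP_{h,z}$, $D_z=P_{h,z}-\bar P$, and $R=\bar P^{\otimes m}$.
- On $j$ blocks, $\langle F,F'\rangle=\int FF'/\bar P^{\otimes j}$, with norm $\|\cdot\|$. By Cauchy–Schwarz, this norm dominates the $L^1$ norm and does not increase under marginalization of a block.

Since $\nu_z\ge\mu_h$, we have $\|P_{h,z}-P_{h,z'}\|^2\le y$. By convexity, any probability vectors $\pi,\pi'$ satisfy
$$\Big\|\sum_z(\pi_z-\pi'_z)P_{h,z}\Big\|\le\tfrac12\|\pi-\pi'\|_1\sqrt y.\tag{5}$$

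Fix a node of height $k$ in state $\alpha$, and let $Z_1,\dots,Z_m$ be the states of its descendants at height $h$. Then
$$P_{k,\alpha}=\mathbb E\bigotimes_{j=1}^m(\bar P+D_{Z_j})=\sum_{J\subseteq[m]}T_J,\qquad T_J=\mathbb E\Big[\bigotimes_{j\in J}D_{Z_j}\otimes\bigotimes_{j\notin J}\bar P\Big].\tag{6}$$
The $T_J$ are orthogonal, because $\int D_z=0$.

**Lemma 7.** *If $a>0$, then almost surely $\chi_h\le2^{-ah+o(h)}$.*

*Proof.* By eq. 5, $\|T_J\|^2\le y^{|J|}$, and $\|T_J\|^2\le\tau_{k,h}^2y$ when $|J|=1$. For $my\le1$ it follows that
$$\|\sqrt{P_{k,\alpha}}-\sqrt R\|_2^2\le\|P_{k,\alpha}-R\|^2\le m\tau_{k,h}^2y+m^2y^2 .$$
The triangle inequality and $(u-v)^2/(u+v)\le2(\sqrt u-\sqrt v)^2$ give $\chi_k\le8(m\tau_{k,h}^2y+m^2y^2)$. Also
$$\chi_{h+1}\le\max_{z,z'}\|P_{h+1,z}-P_{h+1,z'}\|_1\le4\tau(W_h).$$
Apply lemma 6 with $d=2$. ∎

The next lemma shows that the order needed in eq. 6 is governed by $my^2$. The termwise bound above would only give $my$.

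**Lemma 8.** *Let $\theta\ge1$ satisfy $\theta y\le1$, and put*
$$\Lambda=\max_{h\le l\le k}2^{l-h}\tau_{l,h}^2,\qquad\Gamma=\exp\big(\tfrac12+m\Lambda^2\theta^2y^2\big).$$
*Suppose $\|\tilde P_z-P_{h,z}\|_1\le\delta\le1/(3rm)$ for all $z$. Form $\tilde P_{k,\alpha}$ from eq. 6 by keeping the terms with $|J|\le t$ and substituting $\tilde P_z$ for $P_{h,z}$. Then*
$$\|\tilde P_{k,\alpha}-P_{k,\alpha}\|_1\le\Gamma\,(\theta^{-t/2}+6rm\delta).$$

*Proof.* Let $G(z,z')=\langle D_z,D_{z'}\rangle$, so that $|G|\le y$. With $Z'$ an independent copy of $Z$,
$$\sum_J\theta^{|J|}\|T_J\|^2=\mathbb E\prod_j\big(1+\theta G(Z_j,Z_j')\big)\le\mathbb E\exp\Big(\theta\sum_jG(Z_j,Z'_j)\Big).$$
For $h\le l\le k$, the vector $\nu$ is a convex combination of the rows of $W_{l-1}\cdots W_h$. Given the height-$l$ ancestor states in both copies, eq. 5 therefore bounds the conditional mean of $G(Z_j,Z_j')$ by $\tau_{l,h}^2y$ in absolute value.

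Consequently the sum has mean at most $\Lambda y$. Revealing pairs of states from top to bottom gives fewer than $2m$ martingale increments, each in an interval of length $2\Lambda y$. By Azuma–Hoeffding,
$$\sum_J\theta^{|J|}\|T_J\|^2\le\exp(\theta\Lambda y+m\theta^2\Lambda^2y^2)\le\Gamma^2 .$$
Hence $\|P_{k,\alpha}\|\le\Gamma$, and the terms with $|J|>t$ have a sum of norm at most $\Gamma\theta^{-t/2}$.

It remains to bound the effect of the substitution. It changes $\bar P$ by at most $\delta$ and each $D_z$ by at most $2\delta$, in $L^1$. Expand the resulting difference multilinearly. Group its terms by the non-empty set $U$ of positions carrying an error, by $J_0=J\cap U$, and by the value $z_U$ of $Z_U$.

In one group, the factors on $U$ have $L^1$ norm at most $2^{|J_0|}\delta^{|U|}$. The factor on the remaining positions is a partial sum of the orthogonal expansion of
$$\mathbb E\Big[\mathbf 1_{Z_U=z_U}\bigotimes_{j\notin U}P_{h,Z_j}\Big].$$
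This function lies between zero and a marginal of $P_{k,\alpha}$. Its norm, and hence that of the partial sum, is at most $\Gamma$. Summing over the groups gives $\Gamma\big((1+3r\delta)^m-1\big)\le6rm\delta\,\Gamma$. ∎

### C.2 Assembling the Circuit

*Proof of the upper bounds in theorem 2.* Choose heights $0=h_0<h_1<\dots<h_\Delta=L$. Stage $i$ computes the conditional densities of each block of height $h_i$ from those of its $m$ sub-blocks of height $h_{i-1}$. It uses one layer of products, all with the same split of a given block. A last sum node applies the root distribution. The circuit is structured and has depth $\Delta$.

An *exact* stage enumerates the states of the sub-blocks, using at most $q^m$ products per block. A *truncated* stage uses lemma 8, with at most $(1+mr)^t$ products per block.

If $a=0$, exact stages at heights $h_i=\lceil iL/\Delta\rceil$ prove (a). Assume from now on that $a>0$. We make the first stage exact and the others truncated. By lemmas 1 and 7, a stage from height $h$ to height $k$ has
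$$y\le2^{-ah+o(h)},\qquad\Lambda\le2^{o(k)} .$$
Let $\Gamma_*\ge1$ bound $\Gamma$ at all stages, and choose each $t$ so that
$$\theta^{-t/2}\le\delta_*:=N^{-2}(7r\Gamma_*)^{-\Delta}.$$
By induction, the error after stage $i$ is at most $\delta_*(7r\Gamma_*)^i2^{h_i}$. This bound also verifies the hypothesis $\delta\le1/(3rm)$ at the next stage. The final error is at most $1/N$.

For (a), put $\gamma=\gamma_\Delta(b)$, $h_i=\lceil\gamma L(1+b+\dots+b^{i-1})\rceil$, and $\theta=2$. The first stage has size $\exp(O(N^\gamma))$. At later stages $\theta y\le1$, and
$$m\Lambda^2y^2\le2^{h_i-bh_{i-1}+o(L)}=N^{\gamma+o(1)} .$$
Thus $\log\Gamma_*$, the orders $t$, and the logarithm of the size are all at most $N^{\gamma+o(1)}$.

For (b), fix $1<\beta<b$, and put $h_1=\lceil\log L\rceil$ and $h_i=\min\{L,\lceil\beta h_{i-1}\rceil\}$. The depth is at most $2+\log_\beta L$. The first stage uses at most $M^{2L}=N^{O(1)}$ products per block.

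At a later stage starting from height $h$, take $\theta=2^{(b-\beta)h/4}$. Then $\theta y\le1$, and
$$m\Lambda^2\theta^2y^2\le2^{-(b-\beta)h/2+o(h)}\le1 .$$
So $\Gamma_*=O(1)$, and $t=O(L/h)$ suffices. Since $\log m=O(h)$, we get $(1+mr)^t=N^{O(1)}$. Taking $\beta$ close enough to $b$ completes the proof. ∎

## D Proof for Approximation under Simplex Constraints

In this section we rewrite eq. 6 as a convex combination. It suffices to treat the prior tensor, because replacing point masses by the $f_d$ preserves the constraints and does not increase $L^1$ distances.

A *frame of spread $\sigma$* at height $h$ consists of a distribution $H$ with $|P_{h,z}-H|\le\sigma H$ for all $z$. Its *members* are the $2r$ distributions $H\pm E_z$, where $E_z=(P_{h,z}-H)/\sigma$. We keep the notation of app. C.1.

**Lemma 9.** *Take a frame of spread $\sigma\le1/(4m)$ at height $h$, and let*
$$\sigma'\ge8m\tau_{k,h}\sigma+(4m\sigma)^2 .$$
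*Then $R$ is a frame of spread $\sigma'$ at height $k$. For every $t\ge1$, each of its members is within $L^1$ distance $2(4m\sigma)^{t-1}$ of a convex combination of at most $(1+2mr)^t$ products. Each factor in these products is a convex combination of members of the original frame.*

*Proof.* Put $\bar E=\sum_z\nu_zE_z$ and $F_z=D_z/(4\sigma)=(E_z-\bar E)/4$. Since $\bar P=H+\sigma\bar E$, both $\bar P$ and $\bar P\pm F_z$ have the form $H+\sum c_zE_z$ with $\sum|c_z|\le1$. They are therefore convex combinations of members.

For non-empty $J$ and $z\in[r]^J$, let $F_{J,z}=\bigotimes_{j\in J}F_{z_j}\otimes\bigotimes_{j\notin J}\bar P$. Eq. 6 becomes
$$P_{k,\alpha}-R=\sum_{J\ne\emptyset}\sum_zc_{J,z}F_{J,z},\qquad\sum_z|c_{J,z}|\le(4\sigma)^{|J|}.$$
For $J=\{j\}$, the identity $\sum_z\nu_zF_z=0$ lets us use instead $c_{J,z}=4\sigma(\Pr(Z_j=z)-\nu_z)$, whose absolute values sum to at most $8\sigma\tau_{k,h}$. The total absolute sum of the coefficients is then at most $\sigma'$.

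It follows that $R\pm(P_{k,\alpha}-R)/\sigma'$ is a convex combination of $R$ and the tensors $R\pm F_{J,z}$. Each of the latter is the average of the product distributions
$$\bigotimes_{j\in J}(\bar P+s_jF_{z_j})\otimes\bigotimes_{j\notin J}\bar P$$
over the sign vectors $s$ with $\prod_js_j=\pm1$. In particular it is non-negative, so $R$ is a frame of spread $\sigma'$.

The terms with $|J|>t$ have total weight at most $(4m\sigma)^{t+1}/\sigma'\le(4m\sigma)^{t-1}$. Move this weight to $R$. ∎

*Proof of theorem 3.* Let $X_h$ be the least spread of a frame at height $h$. Lemma 9 gives hypothesis (i) of lemma 6 with $d=1$ and $C=16$. For hypothesis (ii), let $u$ be the largest value of $|rW_h(z,z')-1|$. Then $(\frac1r\sum_zP_{h,z})^{\otimes2}$ is a frame of spread $2u+u^2$ at height $h+1$. Hence almost surely $X_h\le(2\lambda)^h2^{o(h)}$.

Fix $0<a'<-\log(2\lambda)$, and $\eta>0$ with $(2+a')\eta<a'$. Use the heights
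$$h_1=\lceil\log L\rceil,\qquad h_i=\min\{L,\lceil(1+\eta)h_{i-1}\rceil\},$$
of which there are $O(\log L)$. At height $h_1$ there is a frame of spread $2^{-a'h_1}$. Compute its members exactly, as mixtures of at most $M^{2L}$ point masses.

Suppose we have a frame of spread $\sigma=2^{-a'h}$ at height $h$, and let $k=\lceil(1+\eta)h\rceil$. By lemma 1 and the choice of $\eta$,
$$8m\tau_{k,h}\sigma+(4m\sigma)^2\le(2\lambda)^{k-h}2^{-a'h+o(h)}+2^{-2(a'-\eta)h+6}\le2^{-a'k}.$$
So lemma 9 continues the construction with $\sigma'=2^{-a'k}$. At the last stage, which may be shorter, the left side is still at most 1, and we take $\sigma'=1$. The distributions $P_{L,\alpha}$ are then members of the final frame.

At every stage $4m\sigma\le2^{-(a'-\eta)h+3}$. Thus $t=O(L/h)$ gives truncation error at most $N^{-3}$, using $N^{O(1)}$ products. Every node computes a distribution, so a stage multiplies earlier errors by at most $m$. The total error is at most $L\cdot N\cdot N^{-3}\le1/N$. A last convex combination, with the root distribution as its weights, gives the required circuit. ∎
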